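# A direct proof of the Hölder continuity of the generalized (f, λ)-projection

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $X$ be a $q$-uniformly convex and $p$-uniformly smooth Banach space, and let $S\subset X$ be generalized uniformly $V$-prox-regular. Let $f$ be $V$-prox-regular uniformly over $S$, bounded below, and $L$-Lipschitz near each point of $S$. A theorem of Bounkhel (2024) states that, for small $\lambda$, the generalized $(f,\lambda)$-projection is single-valued and Hölder continuous with exponent $1/(q-1)$ on explicit bounded parts of sublevel sets of the $V$-Moreau envelope. We give a short, self-contained proof that covers the whole range of parameters in that theorem. It replaces the objective by its best minorant in a family of smooth functions, and so needs no subdifferential sum rule and no limiting normal cone. It also gives a growth inequality at the projection and an explicit Hölder constant, and it does not require $f$ to attain its infimum on $S$.

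**Keywords:** generalized $(f,\lambda)$-projection; $V$-Moreau envelope; $V$-prox-regularity; Hölder continuity; smooth variational principle

**Mathematics Subject Classification:** 49J52, 49J53

## 1. Introduction and preliminaries

Throughout, $X$ is a real Banach space that is $q$-uniformly convex and $p$-uniformly smooth, with $1<p\le 2\le q$ and $p'=p/(p-1)$. We write $\mathbb B$ and $\mathbb B_*$ for the closed unit balls of $X$ and $X^*$, and $J$ for the normalized duality mapping.

We use the following textbook facts (see [13, 14]). The space $X$ is reflexive, the duality mapping of $X^*$ is $J^{-1}$, and $\|\cdot\|^2$ is continuously Fréchet differentiable with derivative $2J$. There are constants $c_0,c>0$, fixed from now on, such that the moduli of convexity satisfy
$$\delta_X(\varepsilon)\ge c_0\varepsilon^q,\qquad \delta_{X^*}(\varepsilon)\ge c\,\varepsilon^{p'},\qquad 0\le\varepsilon\le2 .$$

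**Definition 1.1** ([4, 5]). Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $S\subset\operatorname{dom}f$ be nonempty and closed, and let $\lambda>0$. For $x^*\in X^*$ and $y\in X$, put
$$V(x^*,y)=\|x^*\|^2-2\langle x^*,y\rangle+\|y\|^2,\qquad G^V_{\lambda,f}(x^*,y)=f(y)+\frac1{2\lambda}V(x^*,y).$$
The *$V$-Moreau envelope* $e^V_{\lambda,S}f(x^*)$ is the infimum of $G^V_{\lambda,f}(x^*,\cdot)$ over $S$. The *generalized $(f,\lambda)$-projection* $\pi_S^{f,\lambda}(x^*)$ is the set of points of $S$ where this infimum is attained. For $f=0$ it is written $\pi_S(x^*)$. We also put
$$U^{V,\lambda}_{S,f}(r)=\{x^*\in X^*: e^V_{\lambda,S}f(x^*)\le r^2\}.$$

Note that $V(x^*,y)\ge(\|y\|-\|x^*\|)^2$, and that $V(Jx,y)=o(\|y-x\|)$ as $y\to x$. Expanding both sides gives the three-point identity familiar for Bregman distances [9]:
$$V(x^*,y)=V(x^*,x)+2\langle Jx-x^*,y-x\rangle+V(Jx,y).\tag{1.1}$$

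Estimates of the next kind are due to Alber [1]. We include a proof to fix the constants.

**Proposition 1.1.** *For $M>0$, $x,y\in M\mathbb B$ and $x^*\in M\mathbb B_*$,*
$$V(Jx,y)\ge 8c_0M^2\Big(\frac{\|x-y\|}{2M}\Big)^q,\qquad V(x^*,y)\ge 8cM^2\Big(\frac{\|x^*-Jy\|}{2M}\Big)^{p'}.$$

*Proof.* By homogeneity, take $M=1$. Write $x=au$ and $y=bv$ with $a,b\in[0,1]$ and $\|u\|=\|v\|=1$, and let $\eta=\|u-v\|$. Then $1+\langle Ju,v\rangle\le\|u+v\|\le2-2c_0\eta^q$ and $\|x-y\|\le|a-b|+\min\{a,b\}\eta$. Since $q\ge2$ and $4c_0\le\delta_X(2)\le1$,
$$
\begin{aligned}
V(Jx,y)&=(a-b)^2+2ab\,(1-\langle Ju,v\rangle)\\
&\ge4c_0\big[|a-b|^q+(\min\{a,b\}\eta)^q\big]\ge8c_0\big(\|x-y\|/2\big)^q.
\end{aligned}
$$
The second inequality is the first one in the space $X^*$, at the points $Jy$ and $x^*$. □

**Definition 1.2** ([5–8]).

1) The *$V$-proximal subdifferential* $\partial^\pi f(x)$ consists of the $\xi\in X^*$ such that, for some $\sigma>0$ and all $y$ near $x$,
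$$\langle\xi,y-x\rangle\le f(y)-f(x)+\sigma V(Jx,y).$$
For the indicator function of $S$, this set is the *$V$-proximal normal cone* $N^\pi(S;x)$.

2) The *limiting $V$-proximal subdifferential* $\partial^{L\pi}f(x)$ consists of the weak limits of sequences $\xi_n\in\partial^\pi f(x_n)$ with $x_n\to x$ and $f(x_n)\to f(x)$.

We work under the following assumptions, taken from [5, Theorem 3.3].

**(A1)** $S$ is *generalized uniformly $V$-prox-regular* with constant $r_2>0$: whenever $x\in S$ and $0\ne\nu\in N^\pi(S;x)$, we have $x\in\pi_S(Jx+r_2\nu/\|\nu\|)$.

**(A2)** $f$ is *$V$-prox-regular uniformly over $S$* with constant $r_1>0$: whenever $x\in S$ and $\xi\in\partial^{L\pi}f(x)$,
$$f(y)\ge f(x)+\langle\xi,y-x\rangle-\frac1{2r_1}V(Jx,y),\qquad\forall y\in S.\tag{1.2}$$

**(A3)** Each point of $S$ has a neighborhood in $X$ on which $f$ is $L$-Lipschitz.

**(A4)** $f\ge\beta$ on $S$, where $\beta\in\mathbb R$.

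Earlier work on such projections falls into three cases.

**Case 1.** For convex data, $\pi_S$ was introduced by Alber [1], and the version involving $f$ by Wu and Huang [16].

**Case 2.** For nonconvex data in finite dimensions, Vial [15] used the constants of weak and strong convexity to obtain a sufficient condition for global optimality. Laude, Ochs and Cremers [11] proved local single-valuedness of Bregman proximal mappings under relative prox-regularity. In this setting minimizers exist by compactness.

**Case 3.** For nonconvex data in uniformly convex spaces, prox-regularity defined by the metric projection is studied in [2]. The Hölder continuity of $\pi_S$ is due to Bounkhel and Bachar [7, Theorem 4.4]. Its extension to $\pi_S^{f,\lambda}$ is [5, Theorem 3.3], the theorem we reprove.

The only earlier proof of this theorem that we know is the one in [5]. It splits the optimality condition by a sum rule for $\partial^{L\pi}$. It then turns the resulting limiting normal into a $V$-proximal normal by [8, Theorem 3.2], and compares two projections by hypomonotonicity. Existence is obtained last, from a density theorem. The sum rule, the equality of the two normal cones and the density theorem are not proved in [5].

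We keep one idea from that proof: the relevant normal has length at most $\|x^*-Jx\|+\lambda L$, which is small enough for (A1) to absorb it. But we minimize a smooth minorant of the objective over $S$. Its derivative gives a $V$-proximal normal directly, so there is no sum to split and no limiting normal. The three outside results are replaced by Lemma 2.1, which we prove in full, and by the weak compactness of bounded closed convex sets.

## 2. Auxiliary results on $V$-proximal subgradients

The first lemma is the Borwein–Preiss principle [3], with $V$ as the gauge in the manner of Li and Shi [12]. The proof is their iteration.

**Lemma 2.1.** *Let $C\subset X$ be nonempty and closed, and let $h:C\to\mathbb R$ be continuous and bounded below, with bounded sublevel sets. For each $\varepsilon>0$ there are $z\in C$ and $\zeta\in\varepsilon\mathbb B_*$ such that $h(z)\le\inf_Ch+\varepsilon$ and*
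$$h(y)\ge h(z)+2\langle\zeta,y-z\rangle-\varepsilon V(Jz,y),\qquad\forall y\in C.\tag{2.1}$$

*Proof.* Take $M\ge1$ with $C_0:=\{h\le\inf_Ch+\varepsilon\}\subset M\mathbb B$, and take $t_n\in(0,1)$ with $\sum_{n\ge0}t_n\le\varepsilon/(2M)$. Starting from $h_0=h$, choose $z_n\in C$ and define $h_{n+1}$ so that
$$h_n(z_n)\le\inf_Ch_n+t_n^2,\qquad h_{n+1}=h_n+t_nV(Jz_n,\cdot).$$
Since $h_{n+1}(z_n)=h_n(z_n)$, we can make these choices with $h_n(z_n)$ nonincreasing. Then every $z_n$ lies in $C_0$, and for $k>n$,
$$h_n(z_k)+t_nV(Jz_n,z_k)\le h_k(z_k)\le h_n(z_n)\le\inf_Ch_n+t_n^2 .$$
Hence $V(Jz_n,z_k)\le t_n$. By Proposition 1.1, $(z_n)$ converges to some $z\in C_0$, and the same display gives $h_n(z)\le\inf_Ch_n+t_n^2$. Letting $n\to\infty$, we see that $z$ minimizes $h+\sum_nt_nV(Jz_n,\cdot)$ on $C$. By (1.1), this yields (2.1) with $\zeta=\sum_nt_n(Jz_n-Jz)\in\varepsilon\mathbb B_*$. □

Assumptions (A1)–(A3) are used only through the next lemma.

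**Lemma 2.2.**

1) *Under (A1), for $z,y\in S$ and $\nu\in N^\pi(S;z)$, we have $2\langle\nu,y-z\rangle\le\frac{\|\nu\|}{r_2}V(Jz,y)$.*

2) *Under (A2) and (A3), for each $x\in S$ there is $\xi\in L\mathbb B_*$ satisfying (1.2).*

*Proof.* **(1)** For $\nu\neq0$, put $w=Jz+r_2\nu/\|\nu\|$ and expand the inequality $V(w,z)\le V(w,y)$ by (1.1).

**(2)** Let $f$ be $L$-Lipschitz on $C=x+\rho\mathbb B$. Lemma 2.1, applied to $h=f+nV(Jx,\cdot)$ with $\varepsilon=1/n$, gives points $x_n$ and functionals $\zeta_n$. From $h(x_n)\le h(x)+1$ we get $nV(Jx,x_n)\le L\rho+1$, so $x_n\to x$. For large $n$ the point $x_n$ is interior to $C$, and (2.1) and (1.1) show that
$$\xi_n:=2\zeta_n-2n(Jx_n-Jx)\in\partial^\pi f(x_n).$$
Since $V(Jx_n,y)=o(\|y-x_n\|)$, the Lipschitz condition gives $\|\xi_n\|\le L$. A subsequence therefore converges weakly to some $\xi\in L\mathbb B_*\cap\partial^{L\pi}f(x)$, and (A2) applies. □

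## 3. Main results on the existence and Hölder continuity of $\pi_S^{f,\lambda}$

Existence, uniqueness and Hölder continuity all follow from one inequality, proved at a fixed point $x^*$.

**Theorem 3.1.** *Assume (A1)–(A4). Let $0<\lambda<r_1$ and $\tau=1-\lambda/r_1$. Suppose that $x^*\in X^*$ and $R,\delta>0$ satisfy:*

1) $2\lambda\big(e^V_{\lambda,S}f(x^*)-\beta\big)<\tau R$;

2) $\|Jy-x^*\|\le\delta$ *for all $y$ in* $K:=\{y\in S:V(x^*,y)\le R\}$;

3) $\kappa:=\tau-(\lambda L+\delta)/r_2>0$.

*Then there is $z\in K$ such that*
$$G^V_{\lambda,f}(x^*,y)\ge G^V_{\lambda,f}(x^*,z)+\frac{\kappa}{2\lambda}V(Jz,y),\qquad\forall y\in S.\tag{3.1}$$
*In particular, $\pi_S^{f,\lambda}(x^*)=\{z\}$.*

*Proof.* Put
$$W=V(x^*,\cdot),\qquad F=2\lambda(f-\beta)+W,\qquad \ell=\lambda L+(1-\tau)\delta .$$
By a *minorant* we mean a function
$$P=\tau W+2\langle u,\cdot\rangle+b,\qquad u\in\ell\mathbb B_*,\quad b\in\mathbb R,$$
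such that $P\le F$ on $S$. Minorants are continuous, coercive and bounded below. They form a convex set, which contains $\tau W$ by (A4).

Each $x\in K$ has a minorant that touches $F$ at $x$. Indeed, take $\xi$ from Lemma 2.2(2) and set
$$P_x(y)=F(x)+2\langle\lambda\xi+Jx-x^*,y-x\rangle+\tau V(Jx,y).$$
Then $P_x(x)=F(x)$, and $P_x\le F$ on $S$ by (1.1) and (1.2). By (1.1) again, $P_x$ has the required form with $u=\lambda\xi+(1-\tau)(Jx-x^*)\in\ell\mathbb B_*$.

**Step 1. We choose the minorant with the largest infimum.** Consider the triples $(u,b,m)\in\ell\mathbb B_*\times\mathbb R^2$ such that
$$0\le m\le\tau W+2\langle u,\cdot\rangle+b\le F\quad\text{on }S.$$
They form a closed convex set containing $(0,0,0)$. Evaluation at one point of $S$ shows that this set is bounded, so it is weakly compact. Fix a triple with $m$ maximal, and let $Q$ be its minorant. Then $Q\ge m$ on $S$, and $\inf_SP\le m$ for every minorant $P$. Also $m\le\inf_SF<\tau R$ by hypothesis 1).

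Let $P$ be any minorant. For $0<t<1$, put $Q_t=(1-t)Q+tP$, and let $y_t\in S$ be any points with $Q_t(y_t)\le\inf_SQ_t+t^2$. Since $Q_t$ is a minorant,
$$(1-t)\big(Q(y_t)-m\big)+t\big(P(y_t)-m\big)\le t^2 .$$
The first term is nonnegative and $P$ is bounded below. Hence
$$P(y_t)\le m+t,\qquad\text{and}\qquad Q(y_t)\to m\ \text{ as }t\downarrow0.\tag{3.2}$$
We apply this to two choices of $P$.

**Step 2. We find a minimizer of $Q$ on $S$.** Take $P=\tau W$. Lemma 2.1, applied to $Q_t$ on $S$ with $\varepsilon=t^2$, gives $z_t\in S$ and $\zeta_t\in t^2\mathbb B_*$. By (3.2), $Q(z_t)\to m$, and $z_t\in K$ once $m+t\le\tau R$. We consider only such $t$. By (1.1),
$$Q_t(y)=Q_t(z_t)+2\langle\zeta_t-\nu_t,y-z_t\rangle+\tau V(Jz_t,y),\tag{3.3}$$
where
$$\nu_t:=\zeta_t-\tau(Jz_t-x^*)-(1-t)u,\qquad \|\nu_t\|\le t^2+\tau\delta+\ell=t^2+\lambda L+\delta .$$
Comparing (3.3) with (2.1) gives $2\langle\nu_t,y-z_t\rangle\le(\tau+t^2)V(Jz_t,y)$ on $S$. Thus $\nu_t\in N^\pi(S;z_t)$, and Lemma 2.2(1) turns (3.3) into
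$$Q_t(y)\ge Q_t(z_t)+2\langle\zeta_t,y-z_t\rangle+\Big(\kappa-\frac{t^2}{r_2}\Big)V(Jz_t,y),\qquad\forall y\in S.$$
The set $K$ is bounded, and $Q_t\to Q$ uniformly on bounded sets. Therefore
$$Q(y)\ge m+\kappa V(Jz_t,y)-o(1)\qquad\text{as }t\downarrow0,$$
uniformly for $y$ in bounded subsets of $S$. The choice $y=z_s$ shows that $V(Jz_t,z_s)\to0$ as $s,t\downarrow0$. By Proposition 1.1, $z_t$ converges to some $z\in K$, and in the limit
$$Q(y)\ge m+\kappa V(Jz,y),\qquad\forall y\in S.\tag{3.4}$$

**Step 3. We show that $F(z)\le m$.** Take $P=P_z$ in (3.2). Since $Q(y_t)\to m$, inequality (3.4) gives $V(Jz,y_t)\to0$, and so $y_t\to z$. Hence $F(z)=P_z(z)=\lim_{t\downarrow0}P_z(y_t)\le m$. It follows that
$$F(y)\ge Q(y)\ge F(z)+\kappa V(Jz,y),\qquad\forall y\in S,$$
which is (3.1). The minimizer is unique because $V(Jz,y)>0$ for $y\neq z$. □

It remains to insert the constants of [5].

**Theorem 3.2.** *Assume (A1)–(A4), and let $\lambda>0$ satisfy $8\lambda L<r_2$ and $2\lambda<r_1$. Let $\alpha,r'>0$ satisfy*
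$$2\lambda(r'^2-\beta)<\min\Big\{\alpha^2,\ 32c\alpha^2\Big(\frac{r_2}{64\alpha}\Big)^{p'}\Big\}.\tag{3.5}$$
*Then $\pi_S^{f,\lambda}(x^*)$ consists of exactly one point for each $x^*\in\Omega:=U^{V,\lambda}_{S,f}(r')\cap\alpha\mathbb B_*$. For all $x_1^*,x_2^*\in\Omega$,*
$$\|\pi_S^{f,\lambda}(x_1^*)-\pi_S^{f,\lambda}(x_2^*)\|\le\gamma\,\|x_1^*-x_2^*\|^{\frac1{q-1}},\qquad \gamma=\Big(\frac{2(8\alpha)^{q-2}}{c_0}\Big)^{\frac1{q-1}}.\tag{3.6}$$

*Proof.* Let $R$ be twice the right-hand side of (3.5), let $\delta=r_2/8$, and fix $x^*\in\Omega$. We check the hypotheses of Theorem 3.1.

Hypothesis 1) holds because $\tau>1/2$. If $V(x^*,y)\le R$, then $\|y\|\le\alpha+\sqrt R\le3\alpha$. Proposition 1.1 with $M=4\alpha$ then gives
$$128c\alpha^2\Big(\frac{\|x^*-Jy\|}{8\alpha}\Big)^{p'}\le R\le64c\alpha^2\Big(\frac{r_2}{64\alpha}\Big)^{p'}.$$
So $\|x^*-Jy\|\le r_2/8$, which is hypothesis 2). Finally, $\kappa>\frac12-\frac18-\frac18=\frac14$.

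Thus each $x_i^*\in\Omega$ has a unique projection $z_i\in3\alpha\mathbb B$. Add (3.1) for $x_1^*$ at $y=z_2$ to (3.1) for $x_2^*$ at $y=z_1$. The values of $f$ and the squared norms cancel. Using Proposition 1.1 with $M=4\alpha$, we obtain
$$2\langle x_1^*-x_2^*,z_1-z_2\rangle\ge\tfrac14\big[V(Jz_1,z_2)+V(Jz_2,z_1)\big]\ge c_0(8\alpha)^{2-q}\|z_1-z_2\|^q.$$
The left-hand side is at most $2\|x_1^*-x_2^*\|\,\|z_1-z_2\|$, and (3.6) follows. □

**Remark 3.1.**

1) Theorem 3.2 contains [5, Theorem 3.3]. That theorem assumes (A1)–(A4), the same bounds on $\lambda$, and $\arg\min_S f\ne\emptyset$. It asserts single-valuedness and the Hölder estimate on $U^{V,\lambda}_{S,f}(r')\cap\alpha\operatorname{int}\mathbb B_*$, for some $\alpha_0,r_0\ge0$, under an upper bound on $\beta$ and the conditions
$$\alpha>\max\Big\{\alpha_0,\sqrt{2\lambda(r_2^2-\beta)}\Big\},\qquad r_0<r'<\min\Big\{r_2,\sqrt{\tfrac{16c\alpha^2}{\lambda}\big(\tfrac{r_2}{64\alpha}\big)^{p'}+\beta}\Big\}.$$
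These conditions imply (3.5) for every choice of $\alpha_0,r_0\ge0$, including $\alpha_0=r_0=0$. The minimizer of $f$ and the thresholds serve in [5] only to make the region nonempty. For that it is enough that some $z_0\in S$ satisfies $\|z_0\|<\alpha$ and $f(z_0)\le r'^2$, since $Jz_0$ then belongs to the region.

2) In the proof in [5], the constant $c$ enters through a form of the second inequality of Proposition 1.1 with $4M$ in place of $2M$. If $c$ is only assumed to satisfy that weaker inequality, the choice $M=3\alpha$ gives $\delta=3r_2/16$ and $\kappa>3/16$. Theorem 3.2 then remains valid with a larger $\gamma$.

We finish with the two special cases stated in [5, Theorems 3.4 and 3.5].

**Corollary 3.1.**

1) *Under (A1), if $\alpha>0$ and $0<r'<\min\big\{\alpha,\,4\alpha\sqrt{2c\,(r_2/(64\alpha))^{p'}}\big\}$, then $\pi_S$ is single-valued and Hölder continuous with exponent $1/(q-1)$ on $\{x^*\in\alpha\mathbb B_*:\inf_SV(x^*,\cdot)\le r'^2\}$.*

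2) *If $S$ and $f$ are convex and (A3) and (A4) hold, then for every $\lambda>0$ the mapping $\pi_S^{f,\lambda}$ is single-valued and Hölder continuous with exponent $1/(q-1)$ on each bounded subset of $X^*$.*

*Proof.* **(1)** Apply Theorem 3.2 with $f=0$, $L=\beta=0$, $\lambda=1/2$ and $r_1=2$.

**(2)** Since $V(Jx,y)=o(\|y-x\|)$, the subgradients and normals of Definition 1.2 are subgradients and normals in the sense of convex analysis. Hence (A1) and (A2) hold for all $r_1,r_2>0$. The envelope is bounded above on the given bounded set, say by $r'^2$ with $r'>0$. Choose $\alpha$ so that $\alpha\mathbb B_*$ contains this set and $\alpha^2>2\lambda(r'^2-\beta)$. Theorem 3.2 then applies once $r_1$ and $r_2$ are large enough. □

## 4. Conclusions

We have proved the Hölder continuity theorem of [5] over its whole range of parameters. The tools were the three-point identity, the Borwein–Preiss iteration and weak compactness. The main step was to minimize the best smooth minorant of the objective, and then to show that it agrees with the objective at its minimizer.

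The proof of Theorem 3.1 uses only a lower bound for $f$ on $S$ and, at each point of $S$, one functional $\xi\in L\mathbb B_*$ satisfying (1.2). Theorems 3.1 and 3.2 therefore also hold for any function with these two properties, even one defined only on $S$.
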